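# Super-Logarithmic Index Fluctuations of Random Matrices with Independent Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of negative eigenvalues (the index) of an $N\times N$ Gaussian symmetric matrix has a variance of order $\log N$. We show that this order of magnitude does not extend to all matrices with independent, identically distributed entries. For every $\gamma\in(1,2]$ we construct an even probability density, independent of $N$ and with extremely heavy tails, for which the variance lies between two constant multiples of $(\log N)^\gamma$ for all large $N$. The same holds after adding a diagonal shift, or any symmetric matrix, of norm at most ${\rm e}^N$. Hence a bound on the index variance that is valid for all entry distributions must be at least of order $\log^2N$. The proof reduces the index to a sum of random signs, one for each odd cycle in a hierarchy of optimal matchings. The density is tuned so that many levels of the hierarchy lie at the Karp–Sipser critical point.

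## I. INTRODUCTION

The index of a Hessian counts the unstable directions of an energy surface, and in a disordered system it is a random variable. Cavagna, Garrahan and Giardina [1] computed its distribution for $M=J-E$, with $J$ in the Gaussian Orthogonal Ensemble and $E$ in the bulk of the spectrum. They obtained a Gaussian law with variance $\pi^{-2}\log N$ to leading order. They also pointed out that realistic Hessians are not Gaussian, and proposed their method as a way to treat general ensembles.

The logarithmic law has turned out to be very robust. The corresponding central limit theorem was proved for the Gaussian Orthogonal Ensemble in [2], and for Wigner matrices with rapidly decaying tails, without moment matching, in [3,4]. Coulomb gas calculations give the large deviations [5], and again a logarithmic variance for other invariant ensembles, including the heavy-tailed Cauchy ensemble [6]. Sparse matrices behave differently: replica calculations give a variance linear in $N$ at non-zero $E$ [7,8]. For entries with power-law tails, the limiting spectrum and the local statistics have been studied in [9].

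The point $E=0$ is special. By Sylvester's law of inertia, the index there does not change when rows and columns are rescaled by the same positive factors. It is therefore insensitive to much of the inhomogeneity that large entries create. One might expect that at this point the variance is $O(\log N)$ for every entry distribution, and we know of no earlier counterexample.

In this paper we construct one. For each $\gamma\in(1,2]$ we find a fixed even density such that the symmetric matrix $J$, with independent entries of this density on and above the diagonal, satisfies
$$
c(\log N)^\gamma\le {\rm Var}\,{\cal I}(J)\le C(\log N)^\gamma \tag{1}
$$
for all large $N$. Here ${\cal I}$ denotes the index. The excess variance does not come from rare samples, since the typical fluctuations have size $(\log N)^{\gamma/2}$. The densities are built for the purpose and have no finite moment of positive order.

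Several ingredients are borrowed. Eliminating the largest couplings first is the idea of strong-disorder renormalization [10]. The link between widely separated matrix entries and optimal assignments is familiar from max-plus perturbation theory [11], and in the symmetric case it leads to the random fractional matching problem [12]. Leaf removal and its transition at mean degree ${\rm e}$ are due to Karp and Sipser [13]; see also [14,15]. Cycles in the resulting core are known to affect the rank of sparse matrices [16]. The one deep result that we use is the description of the critical core by Budzinski and Contat [17].

What we add is a single entry distribution that steers the elimination back to the critical point at many successive scales. We also bound the number of odd cycles at each scale from above, which shows that the exponent in (1) is exact.

In Sec. II we find the index of a matrix with widely separated entries on a fixed graph. In Sec. III we construct the ensemble and prove the main theorem. Sec. IV gives a consequence for energy landscapes, and Sec. V lists what remains open. Two appendices contain the choice of the entry magnitudes and the estimates on odd cycles.

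## II. A PRELIMINARY CALCULATION

For a real symmetric matrix $M$ put $\sigma(M)=\dim M-2\,{\cal I}(M)$, so that $|\sigma(M)|\le\dim M$. If the principal block $M_{UU}$ is invertible and $V'$ is the complement of $U$, Sylvester's law gives
$$
\sigma(M)=\sigma(M_{UU})+\sigma\big(M_{V'V'}-M_{V'U}M_{UU}^{-1}M_{UV'}\big). \tag{2}
$$

Let $\Gamma$ be a graph on a finite set $V$, with loops allowed. A *cover* is a vertex-disjoint family of dimers (single edges that are not loops) and odd cycles. A loop counts as a cycle of length one. The *size* of a cover is the number of vertices that it uses.

Give each edge a real mark $u_{ij}$. The *weight* of a cover is the sum of its marks, with dimers counted twice. We assume that distinct covers have distinct weights, as is almost surely the case below. The *optimal cover* has the largest weight among the covers of largest size. We write $U$ for its vertex set and $V'=V\setminus U$. By maximality, no edge or loop lies inside $V'$.

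Given signs $\xi_{ij}=\xi_{ji}=\pm1$, let $A_{ij}=\xi_{ij}{\rm e}^{\beta u_{ij}}$ on the edges of $\Gamma$ and $A_{ij}=0$ elsewhere. To an odd cycle $Q$ we attach the sign
$$
\xi(Q)=(-1)^{(|Q|-1)/2}\prod_{ij\in Q}\xi_{ij}.
$$

**Lemma 1.** *For all large $\beta$, the block $A_{UU}$ is invertible, $A$ has rank $|U|$, and*
$$
\sigma(A_{UU})=\sum_Q\xi(Q),
$$
*where $Q$ runs over the odd cycles of the optimal cover. Moreover $\Theta=A_{UU}^{-1}A_{UV'}\to0$ as $\beta\to\infty$.*

*Proof.* A non-zero term in the expansion of a principal minor is a permutation $\pi$ that moves along edges. Its modulus is $\exp(\beta\sum_iu_{i\pi(i)})$. If $\pi$ has no even cycle longer than two, it is an orientation of a cover, and the sum is the weight of that cover. Otherwise we split the even cycles into dimers in two complementary ways. The sum is then the mean of the weights of two distinct covers with the same vertex set.

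It follows that principal minors of size larger than $|U|$ vanish. Among those of size $|U|$, the orientations of the optimal cover give equal terms, and every other term is exponentially smaller. Thus $\det A_{UU}\ne0$ for large $\beta$. The rank of a symmetric matrix is the largest size of a non-zero principal minor, so it equals $|U|$.

Now multiply the entries of $A_{UU}$ outside the cover by $\theta\in[0,1]$. The dominant terms do not change, so the determinant never vanishes and $\sigma$ is independent of $\theta$. At $\theta=0$ the matrix is block diagonal. A dimer contributes $0$ and a loop contributes its sign. The determinant of a longer odd cycle $Q$ is twice the product of its entries. Deleting one vertex leaves a path with $\sigma=0$ and with determinant of sign $(-1)^{(|Q|-1)/2}$. By (2) the cycle contributes $\xi(Q)$.

Finally, by Cramer's rule the entries of $\Theta$ are $\pm\det A_{UW}/\det A_{UU}$, where $W\neq U$ and $|W|=|U|$. Since $A$ is symmetric of rank $|U|$, we have $(\det A_{UW})^2=\det A_{UU}\det A_{WW}$. The ratio $\det A_{WW}/\det A_{UU}$ tends to zero. ∎

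Some odd cycles are forced on the optimal cover whatever the marks are. In a graph without loops, repeatedly delete an isolated vertex, or a vertex of degree one together with its neighbour. What remains is the *Karp–Sipser core*.

**Lemma 2.** *If $\Gamma$ has no loops, every component of its core that is an odd cycle belongs to the optimal cover.*

*Proof.* Let $Q$ be such a component, and let $B$ be the set of vertices deleted as neighbours of leaves. Every edge that is not inside the core meets $B$. Orient the optimal cover as a permutation, so that its size is its number of arcs. At most $2|B|$ arcs meet $B$. Let $a$ arcs lie in $Q$ and $a'$ in the rest of the core.

The latter arcs form disjoint paths and cycles, which contain a cover of size at least $a'$. Adding $Q$ and the $|B|$ deleted leaf edges gives a cover of size at least $2|B|+|Q|+a'$. The optimal cover has size at most $2|B|+a+a'$, so $a=|Q|$. Hence it permutes the vertices of $Q$ along the edges of $Q$. Since $|Q|$ is odd, this permutation is a rotation. ∎

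## III. THE INDEX DISTRIBUTION

Fix $\gamma\in(1,2]$. The constants $c,C>0$ depend only on $\gamma$ and may change from line to line.

### The elimination process

Give each pair $i\le j$ a uniform sign $\xi_{ij}$ and an exponential clock $T_{ij}$ of mean one, all independent. We say that the pair *rings* at time $T_{ij}$. The entries will be
$$
J_{ij}=J_{ji}=\xi_{ij}F(T_{ij}), \tag{3}
$$
where the positive function $F$ does not depend on $N$.

We first describe a process that depends only on the clocks. At time zero all $N$ vertices are *live*. They are removed in stages of two kinds.

*(i) Greedy stage.* Whenever a pair of live vertices rings, both are removed. If the pair is a loop, its single vertex is removed and the loop is recorded as an odd cycle.

*(ii) Matching stage*, starting at time $\tau$ and lasting a time $d$. The live pairs that ring during the stage form a graph. Their marks are defined by
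$$
T_{ij}-\tau=d\,\Phi(u_{ij}),\qquad \Phi(u)=\tfrac12\int_u^\infty {\rm e}^{-|x|}dx. \tag{4}
$$
At the end of the stage the vertices of the optimal cover are removed, and its odd cycles are recorded.

After either kind of stage, no pair of live vertices has rung. Given the past, the remaining clocks of the live pairs are therefore again independent exponentials.

Let $r$ be a large fixed integer and put $n_k=r^k$. Let ${\cal K}$ be the set of positive integers with $|{\cal K}\cap[1,k]|=\lfloor k^{\gamma-1}\rfloor$ for all $k$. Put
$$
p_k={\rm e}/n_k\ \ (k\in{\cal K}),\qquad p_k=0\ \ (k\notin{\cal K}),\qquad d_k=-\log(1-p_k)\le 3/n_k .
$$
Let $\nu_k(m)$ be the number of vertices that survive a matching stage of length $d_k$ begun with $m$ vertices, and let $\bar\nu_k(m)$ be its mean. For $k\notin{\cal K}$ the stage is empty and $\nu_k(m)=m$. Isolated vertices always survive, so
$$
\bar\nu_k(m)\ge m(1-p_k)^m. \tag{5}
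$$
In particular $\bar\nu_k(n_k)\ge n_k/20$. We can thus define
$$
g_k=\frac1{n_k}-\frac1{\bar\nu_{k+1}(n_{k+1})}\in\Big[\frac1{2n_k},\frac1{n_k}\Big]. \tag{6}
$$

*Epoch* $k\ge1$ consists of a greedy stage of length $g_k$ followed by a matching stage of length $d_k$. The epochs occur in order of decreasing $k$. Epoch $k$ starts at time
$$
t_k=\sum_{j>k}(g_j+d_j)\le5/n_{k+1},
$$
and the process stops at $t_0$. Almost surely only finitely many epochs contain a ring, so the process is well defined.

We write $\ell_k$ for the number of live vertices at time $t_k$, and $m_k$ for their number at the end of the greedy stage of epoch $k$. Finally, $K$ is defined by $n_K<N\le n_{K+1}$, so that $K$ is of order $\log N$.

### The return to the critical point

For $k\in{\cal K}$, the graph of the matching stage has mean degree close to ${\rm e}\,m_k/n_k$. The next lemma shows that this is the critical value to high accuracy, whatever the starting size $N$.

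**Lemma 3.** *(a) For all $N$ and $k$, and all integers $D\ge16n_k$, we have ${\rm P}(m_k\ge D)\le {\rm e}^{-D}$.*

*(b) For every $\epsilon>0$ there is $\lambda$ such that, for all large $N$ and $K/4\le k\le K/2$,*
$$
{\rm P}\big(|m_k-n_k|>\lambda\sqrt{n_k}\big)\le\epsilon .
$$

*Proof.* In a greedy stage the number $m$ of live vertices drops by two at rate $m(m-1)/2$ and by one at rate $m$. The time spent in the states $m\ge D$ is dominated by a sum of independent exponentials of rates $m(m+1)/2$, $m\ge D$. The exponential moment of this sum at parameter $D^2/4$ is at most ${\rm e}^D$. Hence ${\rm P}(m_k\ge D)\le\exp(D-g_kD^2/4)$, which gives (a).

For (b) we need three estimates. First, start the greedy chain from $\ell$ vertices, and put $x(t)=\ell/(1+t\ell)$ and $v(t)={\rm E}(m-x)^2$. The drift of $m$ is $-m^2$, and $x'=-x^2$. Therefore
$$
v'={\rm E}\big[-2(m-x)^2(m+x)+2m^2-m\big]\le-2(x-2)v+4x^2 .
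$$
Integration gives $v(t)\le4{\rm e}^{4t}t\,x(t)^2\le4{\rm e}^{4t}/t$. With $h_k(\ell)=\ell/(1+g_k\ell)$ we obtain
$$
{\rm E}\big[(m_k-h_k(\ell_k))^2\,\big|\,\ell_k\big]\le 9n_k. \tag{7}
$$

Second, deleting a vertex lowers the maximal size of a cover by $0$, $1$ or $2$. It thus changes the number of uncovered vertices by at most one. Comparing sizes, and applying the bounded-differences inequality vertex by vertex, we get
$$
|\bar\nu_k(m)-\bar\nu_k(m')|\le|m-m'|,\qquad {\rm Var}\,\nu_k(m)\le m. \tag{8}
$$

Third, a vertex none of whose pairs has rung by time $t_K$ is live. This has probability ${\rm e}^{-Nt_K}\ge {\rm e}^{-5}$, and the covariance for two vertices is at most $t_K\le5/N$. So $\ell_K\ge n_K/200$ with probability $1-O(1/N)$.

Fix $k$ and $\lambda_0$, and put $\lambda_j=2^{j-k}\lambda_0$. By Chebyshev's inequality, outside an event of probability $C/\lambda_0^2+O(1/N)$ we have $\ell_K\ge n_K/200$ and, for $k\le j\le K$,
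$$
|m_j-h_j(\ell_j)|\le\lambda_j\sqrt{n_j},\qquad 
|\ell_{j-1}-\bar\nu_j(m_j)|\le\lambda_j\sqrt{n_j}\ \ \text{ if } m_j\le3n_j .
$$
We work on this event. Put $a={\rm e}^{-9}/800$. For large $N$ we have $\lambda_j\sqrt{n_j}\le an_j$ for all $j\geq k$.

We claim that $n_j/400\le m_j\le3n_j$ for $k\le j\le K$. This holds for $j=K$, because $n_K/201\le h_K(\ell_K)\le2n_K$. If it holds for $j$, then (5) gives $\bar\nu_j(m_j)\ge2an_j$, and so $\ell_{j-1}\ge an_j$. For $r\ge1/a$ this puts $h_{j-1}(\ell_{j-1})$ in $[n_{j-1}/2,2n_{j-1}]$, which proves the claim for $j-1$.

By (6), $h_{j-1}$ maps $\bar\nu_j(n_j)$ exactly to $n_{j-1}$. On $[an_j,\infty)$ its derivative is at most $4/(ar)^2$, which is at most $r^{-3/2}$ for large $r$. Using (8), the quantities $f_j=|m_j-n_j|/\sqrt{n_j}$ therefore obey
$$
f_{j-1}\le\frac{f_j+\lambda_j}{r}+\lambda_{j-1}\le\frac{f_j}{r}+2\lambda_{j-1}.
$$
Since $f_K\le2r^{K/2}$ and $k\le K/2$, iteration gives $f_k\le2+4\lambda_0$. ∎

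### From the index to odd cycles

Let $Z$ be the total number of recorded odd cycles, and let $X=\sum_Q\xi(Q)$ be the sum of their signs. The cycles are disjoint and are determined by the clocks. Given the clocks, $X$ is therefore a sum of $Z$ independent uniform signs.

The following statement is proved in Appendix A from Lemmas 1 and 3(a).

**Proposition 4.** *The function $F$ can be chosen, independently of $N$, so that the entries (3) have a density and the following holds. For large $N$ there is a random variable $\Delta$ with ${\rm E}\Delta^2\le C(\log\log N)^2$ such that*
$$
|\sigma(J+R)-X|\le\Delta\quad\text{for all symmetric }R\text{ with }\|R\|\le {\rm e}^N. \tag{9}
$$

It remains to count the cycles. The two bounds that we need are proved in Appendix B.

**Lemma 5.** *A matching stage of any length, begun with $m$ vertices, records on average at most $C\log(m+2)$ odd cycles.*

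**Lemma 6.** *Fix $\lambda$. If $n$ is large and $|m-n|\le\lambda\sqrt n$, a matching stage with $m$ vertices and edge probability ${\rm e}/n$ records at least $(\log n)/100$ odd cycles with probability at least $1/20$.*

We can now state and prove the main result.

**Theorem.** *For every $\gamma\in(1,2]$ there are an even probability density and constants $c,C>0$ with the following property. Let $J$ be the $N\times N$ symmetric matrix whose entries on and above the diagonal are independent with this density. Let $R$ be any real symmetric matrix with $\|R\|\le{\rm e}^N$, possibly random and dependent on $J$, and let ${\cal I}={\cal I}(J+R)$. Then for all large $N$*
$$
c(\log N)^\gamma\le{\rm Var}\,{\cal I}\le C(\log N)^\gamma,\qquad |{\rm E}\,{\cal I}-N/2|\le C\log\log N. \tag{10}
$$
*Moreover, for every fixed $\delta>0$, as $N\to\infty$,*
$$
\sup_x{\rm P}\big(|{\cal I}-x|\le\delta(\log N)^{\gamma/2}\big)\le C\delta+o(1). \tag{11}
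$$

*Proof.* We show that
$$
{\rm E}Z\le CK^\gamma,\qquad {\rm P}(Z\ge cK^\gamma)\to1. \tag{12}
$$

The greedy stage of epoch $k$ records on average at most $g_k{\rm E}\ell_k$ loops. Since $\ell_k\le m_{k+1}$, Lemma 3(a) bounds this by $\min(C,N/n_k)$. The greedy stages thus contribute $O(K)$ in total.

There are $O(K^{\gamma-1})$ non-empty matching stages with $k\le2K+2$, and each contributes $O(K)$ by Lemma 5. For $k>2K+2$ the mean number of pairs that ring in the matching stage is at most $3N^2/n_k$, and these terms sum to $O(1)$. This proves the first half of (12).

For the second half let ${\cal K}'={\cal K}\cap[K/4,K/2]$, so that $|{\cal K}'|\ge cK^{\gamma-1}$. Given $\epsilon>0$, take $\lambda$ from Lemma 3(b). Call $k\in{\cal K}'$ *tuned* if $|m_k-n_k|\le\lambda\sqrt{n_k}$. Call it *productive* if its matching stage records at least $(\log n_k)/100$ cycles. By Markov's inequality, at least half of ${\cal K}'$ is tuned with probability at least $1-2\epsilon$.

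By Lemma 6, given the past, a tuned epoch is productive with probability at least $1/20$. The number of productive epochs differs from the sum of these conditional probabilities by a martingale of variance at most $|{\cal K}'|$. Hence, with probability at least $1-2\epsilon-o(1)$, there are at least $|{\cal K}'|/50$ productive epochs. On this event $Z\ge cK^\gamma$, with $c$ independent of $\epsilon$. This proves (12).

By (9), ${\cal I}$ differs from $(N-X)/2$ by at most $\Delta/2$. Since ${\rm E}X=0$ and ${\rm E}X^2={\rm E}Z$, the bounds (10) follow from (12). A sum of $Z\geq1$ independent signs takes any one value with probability at most $Z^{-1/2}$. Together with (9) and (12), this gives (11). ∎

The choice $R=-E$ covers the matrices $J-E$ of [1] for all $|E|\le{\rm e}^N$. These shifts all remain at the centre of the spectrum. Indeed, taking $R=\pm{\rm e}^N$ in (9) shows that at most $\Delta$ eigenvalues of $J$ lie in $(-{\rm e}^N,{\rm e}^N)$. It follows that ${\rm P}(|J_{12}|\ge{\rm e}^N/N)\ge c/N^2$, so the density has no finite moment of positive order.

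## IV. AN APPLICATION TO DISORDERED SYSTEMS

For the $p$-spin model, the divergence of the index variance was interpreted in [1] as the coexistence of saddles with different indices. The width of a disorder-averaged distribution has two possible sources: variation within one sample, and variation between samples. Our ensemble separates them.

Consider soft spins in a domain of ${\mathbb R}^N$, with Hamiltonian
$$
{\cal H}(x)=\tfrac12\,x\cdot Jx+{\cal V}(x).
$$
Here $J$ is as in the Theorem, and ${\cal V}$ is any twice differentiable function with $\|\nabla^2{\cal V}\|\le{\rm e}^N$ on the domain. On the cube $[-1,1]^N$, for instance, this allows any interaction of fixed degree with polynomially bounded couplings, once $N$ is large.

By the Theorem, the Hessian index at a configuration chosen by any measurable rule has a variance of order $(\log N)^\gamma$. By (9), however, the indices at any two configurations of the same sample differ by at most $\Delta$, which is $O(\log\log N)$ in probability. To leading order, all of the variance is between samples.

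This does not contradict the interpretation given in [1] for the $p$-spin model. It shows that, for a general disordered system, the width of the averaged distribution does not measure the range of indices present in one sample.

## V. CONCLUSIONS

The logarithmic index variance of the Gaussian ensemble cannot be extended to all matrices with independent, identically distributed entries, even at $E=0$ and for a fixed even density. Every exponent $\gamma\in(1,2]$ occurs. One factor of $\log N$ counts the odd cycles in a critical Karp–Sipser core. The remaining factor $(\log N)^{\gamma-1}$ counts the scales at which the elimination is critical.

Two questions remain. First, (9) and (12) show that $(2{\cal I}-N)/\sqrt Z$ converges to a standard Gaussian. We have not proved that $Z/{\rm E}Z\to1$, which would give a Gaussian limit with a deterministic normalization.

Second, we do not know whether $\log^2N$ is the largest possible order. Resampling one row changes the index by at most one, so ${\rm Var}\,{\cal I}(J)\le N/4$ for every entry distribution. The Theorem shows that this general bound cannot be lowered below order $\log^2N$.

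## APPENDIX A

In this Appendix we prove Proposition 4. Put $b_k=\exp\exp\exp n_k$ and $D_k=16n_{k+1}$.

Consider a stage of epoch $k$ that begins with the live set $V$ and ends with $V'$. Call it *good* if, for every symmetric $R$ on $V$ with $\|R\|\le b_k+1$, there is a symmetric $R'$ on $V'$ such that
$$
\sigma(J_{VV}+R)=\sum_Q\xi(Q)+\sigma(J_{V'V'}+R'),\qquad \|R'\|\le\|R\|+2^{-k-1}. \tag{A1}
$$
The sum is over the cycles recorded in the stage.

We set $F(t)=t$ for $t\ge t_0$, and define $F$ stage by stage, going backwards in time. We require that a stage of epoch $k$ with $|V|<D_k$ be good with conditional probability at least $1-2^{-k}D_k^{-2}$, given the past.

The conditional law of $J_{VV}$ depends only on $|V|$ and on the values of $F$ from the start of the stage onwards. Only finitely many sizes $|V|$ are involved. It is therefore enough to show, with $F$ fixed at later times, that almost every realization is good once the parameters of the stage are large.

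*Greedy stage.* Let $\tau$ be the end of the stage, and put $F(t)=\exp\exp[\beta(\tau-t)]$. Consider one removal, and let $x$ be the entry that rings. Let $y$ be $b_k+2$ plus the largest modulus of an entry of any other live pair. All those pairs ring later, so $y^2/|x|\to0$ as $\beta\to\infty$.

The block to be removed is $x+O(y)$ for a loop. Otherwise it is a $2\times2$ matrix with off-diagonal entries $x+O(y)$ and diagonal entries $O(y)$. For large $\beta$ it has $\sigma={\rm sign}\,x$ in the first case and $\sigma=0$ in the second, and its inverse is $O(1/|x|)$. The correction term in (2) is thus $O(y^2/|x|)$, uniformly in $R$. There are fewer than $D_k$ removals, so (A1) holds for large $\beta$.

*Matching stage.* Put $F=L{\rm e}^{\beta u}$, with $u$ given by (4). Then $J_{VV}+R=LA+B$, where $A$ is the matrix of Lemma 1 and $B$ consists of $R$ and the entries that ring later. The norm of $B$ has a bound $B_0$ that does not depend on $R$, $\beta$ or $L$. Also $B_{V'V'}=J_{V'V'}+R_{V'V'}$.

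Apply the congruence by
$$
\begin{pmatrix}1&-\Theta\\0&1\end{pmatrix}.
$$
Since $A$ has rank $|U|$, it becomes $A_{UU}\oplus0$. The block $B_{V'V'}$ changes by at most $(2\|\Theta\|+\|\Theta\|^2)B_0$. By Lemma 1 we can fix $\beta$ so large that, with probability as close to one as we wish, the conclusions of that lemma hold and this change is at most $2^{-k-2}$.

Now let $L\to\infty$. The block $LA_{UU}+B_{UU}$ has the same $\sigma$ as $A_{UU}$, and its inverse is $O(1/L)$. So (2) gives (A1) for large $L$.

This defines $F$ independently of $N$. Inside each stage $F$ is continuously differentiable with non-zero derivative, so the entries (3) have an even density.

Call epoch $k$ *bad* if $\ell_k\ge D_k$ or if one of its stages is not good. Since $\ell_k\le m_{k+1}$, Lemma 3(a) gives
$$
\sum_k{\rm E}\big[\ell_k^2;\ k\text{ is bad}\big]\le\sum_k\Big({\rm E}[\ell_k^2;\,\ell_k\ge D_k]+2^{1-k}\Big)\le C. \tag{A2}
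$$
The probabilities of being bad are summable too, so only finitely many epochs are bad.

Let $k_0$ be the least $k$ with $n_k\ge\log\log N$, so that $b_{k_0}\ge{\rm e}^N$. Let $k_*$ be the largest of $k_0$ and the bad epochs. Starting before the first ring, apply (A1) to all stages of the epochs $k>k_*$. The norm of the perturbation stays below ${\rm e}^N+1\le b_k+1$, so each application is allowed.

We are left with a matrix of dimension $\ell_{k_*}$, and at most $\ell_{k_*}$ cycles remain to be recorded. Hence (9) holds with $\Delta=2\ell_{k_*}$. By (A2) and Lemma 3(a),
$$
{\rm E}\Delta^2\le4{\rm E}\ell_{k_0}^2+C\le Cn_{k_0+1}^2\le C(\log\log N)^2 .
$$
∎

## APPENDIX B

In this Appendix we prove the two bounds on the number of odd cycles.

### Proof of Lemma 5

Put $u_{ij}=-\infty$ for the pairs that do not ring. By (4) the marks are independent, with distribution function $H(u)={\rm e}^{-d\Phi(u)}$. On the real line their density is
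$$
H'(u)=\kappa(u)H(u),\qquad \kappa(u)=\tfrac d2\,{\rm e}^{-|u|}.
$$

Add a constant $\Lambda$ to every mark, and consider the cover of largest weight, of any size. For large $\Lambda$ it is the optimal cover. By Fatou's lemma it is enough to bound its mean number of odd cycles uniformly in $\Lambda$.

A cover has the largest weight if and only if there are numbers $y_i\ge0$ such that $y_i+y_j\ge\Lambda+u_{ij}$ for all $i\le j$, with equality on the edges of the cover, and $y_i=0$ at uncovered vertices. This is linear programming duality for weighted matching in the bipartite double cover of the graph, after averaging the row and column variables. A matching there is a union of directed paths and cycles, and the paths and even cycles can be replaced by dimers without loss of weight.

Fix a vertex set $W$ and a family ${\cal O}$ of $|{\cal O}|$ disjoint odd cycles that span it. The equations $z_i+z_j=u_{ij}$, for the edges $ij$ of ${\cal O}$, determine $z\in{\mathbb R}^W$. The Jacobian of this change of variables is $2^{|{\cal O}|}$. By duality, ${\cal O}$ is the family of odd cycles of the best cover exactly when two conditions hold:

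*(i)* $u_{ij}\le z_i+z_j$ for all other pairs in $W$.

*(ii)* The vector $y=z+\Lambda/2$ is non-negative, and it extends to the vertices outside $W$ so that the remaining duality conditions hold for some family of dimers there.

Condition (ii) involves only $W$, $z$ and the marks of the pairs not inside $W$. Call its probability $q(W,z)$. The joint law of ${\cal O}$ and $z$ is then
$$
2^{|{\cal O}|}\prod_{ij\in{\cal O}}\kappa(z_i+z_j)\ \times\ q(W,z)\prod_{i\le j\in W}H(z_i+z_j)\,dz .
$$
The factors after the multiplication sign do not depend on ${\cal O}$. Orient each cycle of length at least three at random. Given $W$ and $z$, we obtain a permutation $\pi$ of $W$ that has only odd cycles, with probability proportional to
$$
2^{{\rm fix}(\pi)}\prod_{i\in W}\exp\big(-|z_i+z_{\pi(i)}|\big), \tag{B1}
$$
where ${\rm fix}$ counts fixed points.

Call a vertex positive if $z_i\ge0$ and negative otherwise. An odd cycle cannot alternate in sign. It therefore has an arc from a positive vertex to a positive vertex, or from a negative vertex to a negative vertex. By symmetry it is enough to count the cycles with an arc of the first kind.

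Condition on all arcs that are not of the first kind. They form some complete cycles and a collection of directed paths, possibly single vertices, that start and end at positive vertices. What remains to be chosen is a permutation of these paths, which joins ends to starts. On the joining arcs the factor in (B1) is ${\rm e}^{-z_i}{\rm e}^{-z_{\pi(i)}}$, so its product does not depend on the choice. Apart from the factor $2^{{\rm fix}}$, the permutation of the paths is thus uniform, subject to all cycles having an odd number of vertices.

Let $t\le m$ of the paths have an odd number of vertices. If $t=0$ there is nothing to count. Otherwise, delete the other paths from the permutation. This leaves a permutation $\tau$ of $t$ objects with the same number of cycles, all of odd length. Each such $\tau$ has the same number of preimages.

The new fixed points of $\pi$ are among those of $\tau$, and the weight $2^{{\rm fix}}$ is at least one. So the conditional mean that we want is at most ${\rm E}[2^{{\rm fix}(\tau)}{\rm cyc}(\tau)]$. Here $\tau$ is uniform among the permutations with only odd cycles, and ${\rm cyc}$ counts cycles.

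The exponential generating function of these permutations is $G(x)={\rm e}^{{\rm artanh}\,x}=(1+x)/\sqrt{1-x^2}$. Its coefficient of $x^t$ lies between two constant multiples of $(t+1)^{-1/2}$. Therefore
$$
{\rm E}\big[2^{{\rm fix}(\tau)}{\rm cyc}(\tau)\big]
=\frac{[x^t]\,(x+{\rm artanh}\,x)\,{\rm e}^xG(x)}{[x^t]\,G(x)}
\le C\sqrt{t+1}\sum_{j=1}^t\frac1{j\sqrt{t-j+1}}\le C\log(t+2).
$$
∎

### Proof of Lemma 6

We use the following result.

**Theorem** (Budzinski and Contat [17, Theorem 1]). *Take a uniform simple graph with $m$ vertices and ${\rm e}m/2+O(\sqrt m)$ edges, and let ${\cal D}_i$ be the number of vertices of degree $i$ in its Karp–Sipser core. Then*
$$
(m^{-3/5}{\cal D}_2,\ m^{-2/5}{\cal D}_3,\ m^{-1/5}{\cal D}_4,\ {\cal D}_5)
$$
*converges in law to a finite random vector whose first coordinate is almost surely positive. With probability tending to one, ${\cal D}_i=0$ for all $i\ge6$. Given the ${\cal D}_i$, the core is a configuration model conditioned to be simple.*

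The graph of our stage has no loops with probability $(1-{\rm e}/n)^m\to{\rm e}^{-{\rm e}}>1/20$, independently of its other edges. By Lemma 2 it is enough to show that, once loops are ignored, its core has at least $(\log n)/100$ odd cycle components with probability tending to one.

Since $|m-n|\le\lambda\sqrt n$, the number of edges is ${\rm e}m/2+O(\sqrt m)$ in probability. We condition on this number and apply the theorem. With probability tending to one, the core has $a\ge m^{0.55}$ vertices of degree two and $b\le m^{0.45}$ half-edges at its other vertices, and all degrees are at most five. We condition on such a degree sequence.

In the configuration model there are $h=2a+b$ half-edges. The mean number of components that are cycles of length $j\geq3$ is
$$
\frac1{2j}\prod_{i=0}^{j-1}\frac{2(a-i)}{h-2i-1}.
$$
The mean number of ordered pairs of distinct cycle components, of lengths $j$ and $j'$, is given by the same product with $j+j'$ factors, divided by $4jj'$. A product with at most $2m^{1/20}$ factors equals $1+O(m^{-1/20})$.

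Let $Y$ count the cycle components of odd length between $3$ and $m^{1/20}$. Then
$$
{\rm E}Y=\Big(\frac1{80}+o(1)\Big)\log m,\qquad {\rm E}\,Y(Y-1)=(1+o(1))({\rm E}Y)^2 .
$$
By Chebyshev's inequality, $Y\ge(\log n)/100$ with probability tending to one. A configuration model with bounded degrees is simple with probability bounded away from zero as its size grows [18]. The conclusion therefore survives the conditioning on simplicity. ∎

## REFERENCES

[1] A. Cavagna, J. P. Garrahan and I. Giardina, Phys. Rev. B **61**, 3960 (2000).

[2] S. O'Rourke, J. Stat. Phys. **138**, 1045 (2010).

[3] B. Landon and P. Sosoe, Ann. Appl. Probab. **30**, 2769 (2020).

[4] P. Bourgade and K. Mody, Electron. J. Probab. **24**, no. 96 (2019).

[5] S. N. Majumdar, C. Nadal, A. Scardicchio and P. Vivo, arXiv:0910.0775 and arXiv:1012.1107.

[6] R. Marino, S. N. Majumdar, G. Schehr and P. Vivo, J. Phys. A **47**, 055001 (2014); arXiv:1601.03178.

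[7] F. L. Metz and D. A. Stariolo, Phys. Rev. E **92**, 042153 (2015).

[8] F. L. Metz and I. Pérez Castillo, Phys. Rev. Lett. **117**, 104101 (2016). For a review see I. Pérez Castillo, arXiv:2606.08706, Sec. 12.

[9] G. Ben Arous and A. Guionnet, Commun. Math. Phys. **278**, 715 (2008); A. Aggarwal, P. Lopatto and H.-T. Yau, J. Eur. Math. Soc. **23**, 3707 (2021).

[10] S.-K. Ma, C. Dasgupta and C.-K. Hu, Phys. Rev. Lett. **43**, 1434 (1979).

[11] M. Akian, R. Bapat and S. Gaubert, C. R. Math. Acad. Sci. Paris **339**, 103 (2004).

[12] J. Wästlund, Acta Math. **204**, 91 (2010); C. Lucibello, E. M. Malatesta, G. Parisi and G. Sicuro, J. Stat. Mech. (2018) 053301.

[13] R. M. Karp and M. Sipser, in *Proc. 22nd IEEE Symposium on Foundations of Computer Science* (1981), p. 364.

[14] J. Aronson, A. Frieze and B. Pittel, Random Struct. Algorithms **12**, 111 (1998).

[15] M. Bauer and O. Golinelli, Eur. Phys. J. B **24**, 339 (2001).

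[16] M. Glasgow, M. Kwan, A. Sah and M. Sawhney, *The exact rank of sparse random graphs*, arXiv:2303.05435.

[17] T. Budzinski and A. Contat, *The critical Karp–Sipser core of Erdős–Rényi random graphs*, arXiv:2412.04328.

[18] B. Bollobás, Eur. J. Combin. **1**, 311 (1980).
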